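# On the Price of a Fixed Masking Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summed over all mask sizes, the masked pre-training score equals the log-marginal likelihood, but training usually keeps a single size. We determine what this costs in probabilistic PCA. Suppose that covariances have spectrum in $[1,\kappa]$ and that a fraction $r$ of the tokens is masked. In KL divergence, the selected model can be further from the data than the marginal likelihood optimum by a factor of order
$$\Big(\kappa+\frac{\kappa^2r^3}{1-r}\Big)\min\Big\{\kappa,\sqrt{\frac{\kappa}{r(1-r)}}\Big\},$$
and by no more, whatever the dimension. The same expression gives the worst loss of statistical efficiency. The minimax masking rate is therefore of order $\kappa^{-1/3}$, with price $\kappa^{5/3}$. If the true model has a fixed number $K\ge2$ of latent factors, the minimax rate for efficiency moves to the opposite end, where $1-r$ is of order $\kappa^{-1/(K+3)}$.

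## 1 Introduction

Masked pre-training (MPT) hides some tokens and scores a model on its predictions for them. Moreno-Muñoz, Recasens and Hauberg (2023), adapting an argument of Fong and Holmes (2020), showed that the scores of all mask sizes add up to the log-marginal likelihood (LML). The LML is thus the area under the curve of score against mask size.

Standard practice uses one point of this curve, for instance 15% masking for text (Devlin et al., 2019) or 75% for images (He et al., 2022). From experiments with probabilistic PCA (PPCA), Moreno-Muñoz et al. concluded that a fixed rate adds a bias which stays constant during training. A constant bias would make every rate select the same model as the LML. This suggests a quantitative question: *how much marginal likelihood can a fixed masking rate lose, and which rate loses least?*

**This paper** answers both parts for PPCA, up to absolute constants. The bias is not constant. Its worst-case effect is a factor of order $\kappa^2$ under very light masking and $\kappa^{5/2}$ at any constant rate. In between, it falls to $\kappa^{5/3}$ at a rate of order $\kappa^{-1/3}$. With few latent factors, heavy masking is best instead.

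**The proof** treats a fixed rate as a reweighting of the directions in which a covariance can be wrong. We find the largest and smallest possible weights. The main difficulty is the smallest one, because MPT predicts masked tokens separately and never directly scores the dependence between them.

## 2 Masked pre-training at a fixed rate

An observation $x\in\mathbb R^D$ has $D$ tokens. A uniformly random set $\mathcal M$ of $M$ tokens is masked, with $1\le M<D$, and its complement $R$ is visible. Write $r=M/D$ and $t=1-r$. The score of Moreno-Muñoz et al. is
$$\mathcal S_\Sigma(x;M)=\frac1M\,\mathbb E_{\mathcal M}\sum_{j\in\mathcal M}\log p_\Sigma(x_j\mid x_R).$$
In PPCA (Tipping and Bishop, 1999), integrating out $K$ latent factors gives $p_\Sigma=\mathcal N(0,\Sigma)$, where $\Sigma=WW^\top+\sigma^2I$ and $W\in\mathbb R^{D\times K}$. We omit the mean, since the sample mean maximizes both criteria for every $\Sigma$.

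For $\kappa\ge2$, let $\mathcal G_\kappa=\{\Sigma:I\preceq\Sigma\preceq\kappa I\}$. Every member is a PPCA covariance for some $K<D$, and $\kappa$ bounds its signal-to-noise ratio.

Take any dataset $x^1,\dots,x^N$, Gaussian or not, with second-moment matrix $\hat\Sigma\in\mathcal G_\kappa$. The two criteria fall short of their unconstrained maxima by
$$\mathcal L(\Sigma)=\frac1N\sum_i\log\frac{p_{\hat\Sigma}(x^i)}{p_\Sigma(x^i)},\qquad 
\mathcal L_M(\Sigma)=\frac DN\sum_i\big[\mathcal S_{\hat\Sigma}(x^i;M)-\mathcal S_\Sigma(x^i;M)\big].$$
Here $\mathcal L(\Sigma)=\mathrm{KL}(p_{\hat\Sigma}\|p_\Sigma)$.

For rational $r\in(0,1)$, the **price** $\Lambda(r,\kappa)$ is the least number such that
$$\mathcal L(\Sigma_{\rm MPT})\le\Lambda(r,\kappa)\,\inf_{\Sigma\in\mathcal F}\mathcal L(\Sigma).$$
This must hold for every $D$ with $M=rD$ an integer, every such dataset, every family $\mathcal F\subseteq\mathcal G_\kappa$, and every minimizer $\Sigma_{\rm MPT}$ of $\mathcal L_M$ over $\mathcal F$. A constant bias would give $\Lambda=1$.

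Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants, or constants depending only on $K$ when subscripted.

## 3 A geometric perspective and the main result

**Marginals as projections.** For a set $T$ of tokens, let $G_T$ be $(\Sigma_{TT})^{-1}$ padded with zeros. Then $\Pi_T=\Sigma^{1/2}G_T\Sigma^{1/2}$ is the orthogonal projector onto the span of the vectors $s_j=\Sigma^{1/2}e_j$, $j\in T$. For a symmetric perturbation $\Delta=\Sigma^{1/2}A\Sigma^{1/2}$, put
$$f(T)=\operatorname{tr}(G_T\Delta G_T\Delta)=\|\Pi_TA\Pi_T\|^2.$$
This is twice the Fisher information of $x_T$ in the direction $\Delta$, and it is nondecreasing in $T$. With $j$ uniform in $\mathcal M$, define the quadratic form
$$\mathcal H_\Sigma(A)=D\,\mathbb E\,[f(R+j)-f(R)].\tag{1}$$
Let $\chi(\Sigma,M)$ be the ratio of its largest to its smallest eigenvalue.

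**From curvature to deficits.** Let $\Delta=\Sigma-\hat\Sigma$, $\Sigma_\alpha=\hat\Sigma+\alpha\Delta$ and $A_\alpha=\Sigma_\alpha^{-1/2}\Delta\Sigma_\alpha^{-1/2}$. The KL divergence between the $T$-marginals of $p_{\hat\Sigma}$ and $p_{\Sigma_\alpha}$ has $\alpha$-derivative
$$\tfrac\alpha2\operatorname{tr}\big[\big((\Sigma_{\alpha})_{TT}^{-1}\Delta_{TT}\big)^2\big].$$
A log-conditional is a difference of log-marginals, so integration gives
$$\mathcal L(\Sigma)=\frac12\int_0^1\alpha\|A_\alpha\|^2\,d\alpha,\qquad 
\mathcal L_M(\Sigma)=\frac12\int_0^1\alpha\,\mathcal H_{\Sigma_\alpha}(A_\alpha)\,d\alpha.\tag{2}$$
Since $\mathcal G_\kappa$ is convex, uniform bounds on the eigenvalues of $\mathcal H$ compare the two criteria globally.

> **Proposition 1.** For all $1\le M<D$ and all $\hat\Sigma,\Sigma\in\mathcal G_\kappa$,
> $$\frac{\mathcal L(\Sigma)}{5\kappa+30\kappa^2r^3/t}\ \le\ \mathcal L_M(\Sigma)\ \le\ \min\Big\{4\kappa,\,2\sqrt{\frac\kappa{rt}}\Big\}\,\mathcal L(\Sigma).\tag{3}$$
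> For every $r$ and $\kappa$, both factors are sharp up to absolute constants, and
> $$\Lambda(r,\kappa)\ \asymp\ \sup_{D,\ \Sigma\in\mathcal G_\kappa}\chi(\Sigma,rD)\ \asymp\ \Big(\kappa+\frac{\kappa^2r^3}t\Big)\min\Big\{\kappa,\sqrt{\frac\kappa{rt}}\Big\}.\tag{4}$$
>
> *Proof.* Appendices A and B.

Formula (4) has the following regimes.

| Masking rate | Order of the price |
|---|---|
| $r\le\kappa^{-1}$ | $\kappa^2$ |
| $\kappa^{-1}\le r\le\kappa^{-1/3}$ | $\kappa^{3/2}r^{-1/2}$ |
| $\kappa^{-1/3}\le r\le1/2$ | $(\kappa r)^{5/2}$ |
| $r\ge1/2$ | at least $\kappa^{5/2}$ |

The least price is of order $\kappa^{5/3}$, and this order is attained exactly when $r\asymp\kappa^{-1/3}$.

**The origin of the cube root.** For $r\le1/2$, three kinds of error produce the extreme weights.

1. A strong factor shared by all tokens is revealed by the context. An error in its variance receives weight of order $1/\kappa$.
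2. A low-variance combination of all tokens is obscured by the masked ones. For $r\ge1/\kappa$, an error in its variance receives weight of order $1/(\kappa^2r^3)$.
3. If there are as many strong factors as visible tokens, a further weak factor becomes detectable just at the chosen rate. For $r\ge1/\kappa$, an error in its variance can receive weight of order $\sqrt{\kappa/r}$.

More masking reduces the third weight. This helps until the second weight drops below the first, which happens at $r^3\asymp1/\kappa$.

### 3.1 Formal results on sample efficiency

The price remains when the model is correct. Let the data be independent draws from $\mathcal N(0,\Sigma)$. Fit $\Sigma+\theta\Delta$, with $\Delta\ne0$ and $\theta$ in a small compact neighborhood of zero. Let $V(\Sigma,M)$ be the maximum over $\Delta$ of the asymptotic variance of the MPT estimator divided by that of the LML estimator.

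> **Proposition 2.** With $\chi=\chi(\Sigma,M)$, we have $V(\Sigma,M)=(\chi+1)^2/(4\chi)$. Its supremum at rate $r$, over all $D$ and $\Sigma\in\mathcal G_\kappa$, therefore has the order given in (4).
>
> *Proof.* Appendix C.1.

Even the best fixed rate can thus need of order $\kappa^{5/3}$ times as many samples as the marginal likelihood.

### 3.2 Models with few latent factors

The second and third examples above use many factors. Let $V_K(r,\kappa)$ be the supremum of $V(\Sigma,rD)$ over PPCA covariances in $\mathcal G_\kappa$ with at most $K$ factors, and over dimensions with $tD>K$. The direction $\Delta$ remains arbitrary.

> **Proposition 3.** For each $K\ge2$,
> $$\min\{\kappa,V_K(r,\kappa)\}\ \asymp_K\ \min\{\kappa,\ \kappa t+t^{-K-2}\}.$$
> As $\kappa\to\infty$, the minimax rate satisfies $1-r\asymp_K\kappa^{-1/(K+3)}$, and the minimax value is of order $\kappa^{(K+2)/(K+3)}$.
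>
> *Proof.* Appendices C.2 and C.3.

Two effects are balanced here. Heavy masking keeps the factors uncertain, so that their variances affect the score. But some errors are detected only when $K+2$ particular tokens occur together as context and target.

## 4 Related work

Averaging conditionals over random orders goes back at least to Uria et al. (2014). The score at one mask size is a composite likelihood, and $M=1$ gives the pseudo-likelihood of Besag (1975). Cox and Reid (2004) and Xu, Reid and Xu (2016) computed composite likelihood efficiencies in particular models, and the latter show that larger components need not help. Lavenant and Zanella (2025) computed the score curve of exchangeable Gaussians, the family behind our first two examples.

The closest general results are those of Li et al. (2024), which follow the efficiency comparisons of Liang and Jordan (2008). Li et al. score the masked block *jointly*. For that loss they prove that larger masks always improve efficiency, and they bound the error through Poincaré and approximate tensorization constants. Cai and Shi (2026), mainly for the same loss, show that mode weights can be exponentially hard to detect. Both papers work on finite alphabets. We treat the *per-token* loss for Gaussians, with explicit matching bounds at every rate. This loss can overweight errors as well as underweight them, and its worst-case efficiency is not monotone in the rate.

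Intermediate rates are also favored in analyses of ridgeless masked regression (Dong, Wang and Kluger, 2025) and of downstream classification (Zhang et al., 2026). Those works concern prediction risk. To our knowledge, neither the worst-case price relative to the likelihood nor its minimax rate has been determined before.

## 5 Discussion and outlook

A fixed masking rate approximates the marginal likelihood deficit of PPCA within a factor that does not grow with the dimension. That factor is polynomial in the signal-to-noise ratio, with an exponent that depends on how the rate is scaled.

**Limitations.** The results are worst-case statements about Gaussian models, so they are compatible with the good agreement that Moreno-Muñoz et al. observed on particular datasets. We average over all masks and do not count the noise from sampling them. Our constants are not sharp enough to recommend a percentage. We have not located the transition between Propositions 2 and 3 when $K$ grows with $\kappa$.

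**Relevance for large models.** One criterion favors heavy masking when a few factors explain the data and light masking when their number is unrestricted. This resembles the contrast between images and text, although we prove nothing about transformers.

**Relevance for Bayesian models.** A fixed-rate score can reverse the evidence ranking of two models whose deficits differ by the factor (4). Drawing $M$ uniformly from $\{1,\dots,D\}$ removes this distortion.

# Appendix

## A Proof of the comparison (3)

By (2), it suffices to bound $\mathcal H=\mathcal H_\Sigma(A)$ for $\Sigma\in\mathcal G_\kappa$ and $\|A\|=1$.

### A.1 Innovations

For $j\notin T$, define the conditional variance and the unit innovation
$$v_{j|T}=|\Pi_T^\perp s_j|^2\in[1,\kappa],\qquad u_{j|T}=\Pi_T^\perp s_j/\sqrt{v_{j|T}},$$
where $\Pi_T^\perp=I-\Pi_T$. Then $\Pi_{T+j}=\Pi_T+u_{j|T}u_{j|T}^\top$.

For $j\in T$, the same symbols refer to conditioning on $T-j$. In that case
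$$u_{j|T}=\sqrt{v_{j|T}}\;\Sigma^{1/2}G_Te_j,\tag{5}$$
because the vectors $\Sigma^{1/2}G_Te_j$ form the basis dual to $(s_j)_{j\in T}$. Consequently,
$$\Pi_T^\perp\ \preceq\ \sum_{j\notin T}v_{j|T}\,u_{j|T}u_{j|T}^\top=\Pi_T^\perp\Sigma\Pi_T^\perp\ \preceq\ \kappa\Pi_T^\perp,\tag{6}$$
$$\kappa^{-1}\Pi_T\ \preceq\ \sum_{j\in T}v_{j|T}^{-1}\,u_{j|T}u_{j|T}^\top=\Sigma^{1/2}G_T^2\Sigma^{1/2}\ \preceq\ \Pi_T.\tag{7}$$

For the random pair $(R,j)$ in (1), put $k=|R|=tD$ and $R^+=R+j$. Abbreviate $\Pi=\Pi_R$, $\Pi^+=\Pi_{R^+}$, $u=u_{j|R}$ and $v=v_{j|R}$. The token $j$ is uniform on all tokens. Given $R$, it is uniform outside $R$. Given $R^+$, it is uniform in $R^+$.

Write $[X]=(\mathbb E\|X\|^2)^{1/2}$ for a random scalar, vector or matrix, and set $\varepsilon=[\Pi^+Au]$. Expanding (1) gives
$$\mathcal H=D\,\mathbb E\big\{2|\Pi Au|^2+(u^\top Au)^2\big\},\qquad D\varepsilon^2\le\mathcal H\le2D\varepsilon^2.\tag{8}$$

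### A.2 The largest weight

By (6) and (7),
$$\mathbb E\,v|Au|^2\le\frac\kappa M,\qquad \mathbb E\,v^{-1}|Au|^2\le\frac1{k+1}.$$
Cauchy–Schwarz gives $\mathbb E|Au|^2\le\sqrt{\kappa/(Mk)}$. This step parallels the pairing of positive and negative witnesses for span programs (Reichardt, 2009).

Since $1\le v\le\kappa$, the same two inequalities give $\mathbb E|Au|^2\le\kappa/\max\{M,k\}\le2\kappa/D$. By (8), $\mathcal H\le\min\{4\kappa,2\sqrt{\kappa/(rt)}\}$.

### A.3 The smallest weight

Start from
$$1=[\Pi A\Pi]^2+2[\Pi A\Pi^\perp]^2+[\Pi^\perp A\Pi^\perp]^2.\tag{9}$$
By (7), the first term is at most $[\Pi^+A\Pi^+]^2\le\kappa(k+1)\varepsilon^2$. By (6), the second is at most $2\kappa M[\Pi Au]^2$. Using (8), their sum is at most $\kappa\frac{D+1}D\mathcal H\le\frac32\kappa\mathcal H$.

For the third term, define
$$Z=\Pi^\perp\Sigma^{1/2},\qquad B=Z^\top AZ,\qquad\Gamma=\Sigma^{-1/2}A\Sigma^{-1/2}.$$
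Then $\|\Pi^\perp A\Pi^\perp\|^2=\langle B,\Gamma\rangle$. The matrix $\Gamma$ is deterministic with $\|\Gamma\|\le1$, and $B$ is supported on $\mathcal M\times\mathcal M$.

**The size of $B$.** Let $Z^+=(I-\Pi^+)\Sigma^{1/2}=Z-uu^\top\Sigma^{1/2}$. Since $Ze_j=\sqrt v\,u$,
$$[\Pi AZ]\le\sqrt{\kappa M}\,\varepsilon,\qquad 
[\Pi AZ^+]\le[\Pi AZ]+\sqrt\kappa\,\varepsilon\le2\sqrt{\kappa M}\,\varepsilon.$$
The matrix $Z^+$ depends only on $R^+$. Given $R^+$, the target $j$ has the same law as a uniform element of $R$. Together with $\sum_{i\in R}s_is_i^\top\preceq\kappa\Pi$, this gives
$$[s_j^\top AZ^+]^2=\frac1k\,\mathbb E\sum_{i\in R}|s_i^\top AZ^+|^2\le\frac\kappa k[\Pi AZ^+]^2\le\frac{4\kappa^2M}k\varepsilon^2.$$
Since $s_j$ lies in the range of $\Pi^+$ and $|s_j|\le\sqrt\kappa$,
$$[s_j^\top AZ]\le[s_j^\top AZ^+]+\sqrt\kappa\,[s_j^\top Au]\le\kappa\varepsilon\big(1+2\sqrt{M/k}\big).$$
Row $i\in\mathcal M$ of $B$ is $s_i^\top AZ-s_i^\top\Pi AZ$. Hence
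$$[B]\le\sqrt M\,[s_j^\top AZ]+\sqrt\kappa\,[\Pi AZ]\le2\kappa\sqrt M\,\varepsilon\big(1+\sqrt{M/k}\big)\le\kappa\sqrt{8r\mathcal H/t}.$$

**Off-diagonal entries.** Two distinct tokens are both masked with probability at most $r^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_{i\ne l}B_{il}\Gamma_{il}\le r[B]\le\kappa\sqrt{8r^3\mathcal H/t}.\tag{10}$$

**Diagonal entries.** We have $B_{jj}=v\,u^\top Au$, so $\mathbb E\sum_iB_{ii}\Gamma_{ii}\le M\varepsilon\,[v\Gamma_{jj}]$.

The vector $c=\Sigma^{1/2}Ze_j=Z^\top Ze_j$ is supported on $\mathcal M$, with $c_j=v$ and $|c|\le\kappa$. Expanding $e_j^\top\Gamma c$ gives
$$v\Gamma_{jj}=e_j^\top\Sigma^{-1/2}AZe_j-\sum_{i\in\mathcal M-j}\Gamma_{ji}c_i.$$
The first term has absolute value at most $\sqrt\kappa\,|A\Sigma^{-1/2}e_j|$, so its root mean square is at most $\sqrt{\kappa/D}$. Given $j$, any other token is masked with probability at most $r$. The second term therefore has root mean square at most $\kappa\sqrt{r/D}$. Thus
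$$\mathbb E\sum_iB_{ii}\Gamma_{ii}\le r\sqrt{\mathcal H}\,\big(\sqrt\kappa+\kappa\sqrt r\big).\tag{11}$$

**Conclusion.** Equations (9)–(11) give $1\le\frac32\kappa\mathcal H+b$, where
$$b=\sqrt{\mathcal H}\,\Big(\sqrt\kappa+(1+\sqrt8)\,\kappa\sqrt{r^3/t}\Big).$$
Since $b\le(1+b^2)/2$, we obtain $1\le3\kappa\mathcal H+b^2\le(5\kappa+30\kappa^2r^3/t)\,\mathcal H$.

This proves (3). Dividing the upper factor by the lower one gives the upper bounds on $\Lambda$ and $\chi$ in (4). ∎

## B Proof of sharpness

### B.1 Blocks and their weights

A *block* is a covariance in $\mathcal G_\kappa$ on $n$ tokens, together with a perturbation $\Delta\ne0$. Let $F(q)=\mathbb Ef(T)$, where $T$ contains each token independently with probability $q$. Call $F'(t)/F(1)$ the *weight* of the block.

Place finitely many blocks on the diagonal of $\Sigma$, fill the rest with the identity, and let $D\to\infty$ with $M=rD$. For the perturbation of one block,
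$$\mathcal H_\Sigma(A)=\sum_{i\in\text{block}}\mathbb E\big[f(R+i)-f(R)\,\big|\,i\notin R\big]\longrightarrow F'(t).$$
Indeed, membership of finitely many tokens in $R$ becomes independent, and the limit is the derivative of a multilinear extension (Owen, 1972). Also $\|A\|^2=F(1)$. Therefore $\sup\chi$ is at least the ratio of any two weights.

We mostly take $\Delta=ww^\top$ with $|w|^2\le\kappa$. Then $f=h^2$, where $h(T)=w^\top G_Tw$.

**Lemma.** For these blocks, $|F''|\le C(\kappa)$ on $[0,1]$, independently of $n$. Hence pointwise convergence of such functions, or of their averages, implies convergence of their derivatives.

*Proof.* Let $P$ be the coordinate projector onto $T$. The Neumann series gives $h=\sum_{a\ge0}h_a$, with
$$h_a=\kappa^{-1}w^\top P\big((I-\Sigma/\kappa)P\big)^aw.$$
Each $h_a$ has degree at most $a+1$ in the indicators of $T$, and $|h_a|\le(1-1/\kappa)^a$. So $\mathbb Eh_ah_b$ is a polynomial in $q$ of degree at most $a+b+2$, bounded by $(1-1/\kappa)^{a+b}$.

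Markov's polynomial inequality states that $\max|g'|\le2d^2\max|g|$ on $[0,1]$ when $g$ has degree $d$. Applying it twice bounds the second derivative by $4(a+b+2)^4(1-1/\kappa)^{a+b}$, which is summable. ∎

### B.2 Three constructions

**Block I: one shared direction.** Let $y=\mathbf 1/\sqrt n$, $\Sigma=aI+(b-a)yy^\top$ and $w=\sqrt b\,y$, where $\{a,b\}=\{1,\kappa\}$. With $\beta=b/a$,
$$h(T)=\phi(|T|/n),\qquad\phi(q)=\frac{\beta q}{1-q+\beta q}.$$
As $n\to\infty$ we have $F\to\phi^2$, so the weight tends to
$$\frac{2\beta^2t}{(r+\beta t)^3}.\tag{12}$$
This is at most $2/(\kappa t^2)$ for $\beta=\kappa$, and at most $2t/(\kappa^2r^3)$ for $\beta=1/\kappa$. If $t\le1/2$, then $\kappa^2r^3/t\ge\kappa/2$. So at every rate, some block has weight
$$\lesssim(\kappa+\kappa^2r^3/t)^{-1}.\tag{13}$$
For later use, if $\beta=1/\kappa$ and $r\le\min\{1/2,100/\kappa\}$, then (12) is at least $\kappa/101^3$.

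**Block II: a rarely seen factor.** Let $t\le1/2$ and $n=\min\{\lfloor\kappa\rfloor-1,\lceil1/t\rceil\}$. Take $\Sigma=I+\mathbf 1\mathbf 1^\top$ and $w=\mathbf 1$, so that $h(T)=|T|/(1+|T|)$.

All increments of $f$ are nonnegative. Keeping only those from the empty set gives $F'(t)\ge nr^{n-1}/4\ge n/16$. Since $F(1)\le1$, the weight is $\gtrsim\min\{\kappa,1/t\}$.

**Block III: as many factors as visible tokens.** This block sits at the interpolation threshold familiar from ridgeless regression (Hastie et al., 2022). Assume $\kappa rt\ge50$. Put $\ell=\kappa/2\ge100$, $\nu=\ell-1$ and $\omega=\sqrt{\ell rt}\ge5$. Let $Q$ be a uniformly random orthogonal projector of rank $\lfloor tn\rfloor$, and let $\Sigma_0=I+\nu Q$.

We use the following result (Wachter, 1980; Collins, 2005). If $P$ is an independent coordinate projector with $\operatorname{rank}(P)/n\to q\in(0,1)$, then the spectral law of $PQP$ converges in probability to the free multiplicative convolution of the Bernoulli laws with means $t$ and $q$. This law has $S$-transform $(1+z)^2/((t+z)(q+z))$. Equivalently,
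$$\tfrac1n\operatorname{tr}\big[\nu PQP(I+\nu PQP)^{-1}\big]\longrightarrow m(q),$$
where $m$ is the unique root in $(0,\min\{t,q\})$ of
$$\nu(t-m)(q-m)=m(1-m).\tag{14}$$

It follows that $n^{-1}\operatorname{tr}(\Sigma_0)_{TT}^{-1}\to\tau(q):=q-m(q)$. Write $\tau_0=\tau(t)$. At $q=t$, equation (14) reads $\ell\tau_0^2-(t-r)\tau_0-rt=0$, so
$$\omega-\tfrac12\le\ell\tau_0\le\omega+1.$$
In particular, $\nu\tau_0\ge2$ and $1/\tau_0\le\ell$. Differentiating (14) gives
$$m'(t)=\frac{\nu\tau_0}{2\nu\tau_0+1-2m(t)}\le\frac23,\qquad\text{so}\qquad\tau'(t)\ge\frac13.$$

Draw $w$ independently and uniformly from the sphere $|w|^2=1/\tau_0$. Set $\Sigma=\Sigma_0+ww^\top\in\mathcal G_\kappa$. By the Sherman–Morrison formula, $h=g/(1+g)$ with $g=w_T^\top(\Sigma_0)_{TT}^{-1}w_T$.

Given $Q$ and $T$, the variance of $g$ is $O(|w|^4/n)$. Thus $g\to\tau(q)/\tau_0$ in probability, and
$$\mathbb E_{Q,w}F(q)\longrightarrow\Big(\frac{\tau(q)}{\tau(q)+\tau_0}\Big)^2.$$
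By the lemma,
$$\mathbb E_{Q,w}F'(t)\longrightarrow\frac{\tau'(t)}{4\tau_0}\ge\frac{\ell}{12(\omega+1)}\ge\frac1{15}\sqrt{\frac\kappa{2rt}}.$$
Since $F(1)\le1$, some realization has weight $\gtrsim\sqrt{\kappa/(rt)}$.

If instead $\kappa rt<50$, then $\min\{r,t\}\le100/\kappa$, and Block I or II has weight $\gtrsim\kappa$. So at every rate, some block has weight $\gtrsim\min\{\kappa,\sqrt{\kappa/(rt)}\}$. Together with (13), this proves the lower bound on $\sup\chi$ in (4).

### B.3 Selecting the wrong model

Fix $0<c<\chi(\Sigma,M)$. By continuity we may assume $I\prec\Sigma\prec\kappa I$. Choose data with $\hat\Sigma=\Sigma$, for example the $2D$ points $\pm\sqrt D\,s_i$. Let $A_-$ and $A_+$ be unit eigenvectors of $\mathcal H_\Sigma$ for its smallest and largest eigenvalues $\lambda_-$ and $\lambda_+$.

For small $\delta$, let $\mathcal F$ consist of
$$\Sigma^{1/2}(I+\delta A_-)\Sigma^{1/2}\qquad\text{and}\qquad\Sigma^{1/2}(I+\delta A_+/\sqrt c)\Sigma^{1/2}.$$
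By (2), up to $o(\delta^2)$, their values of $\mathcal L$ are $\delta^2/4$ and $\delta^2/(4c)$. Their values of $\mathcal L_M$ are $\lambda_-\delta^2/4$ and $\lambda_+\delta^2/(4c)$. MPT selects the first model, so $\Lambda\ge c$.

The same two models show that both factors in (3) are sharp. This completes the proof of Proposition 1. ∎

## C Proofs on sample efficiency

### C.1 Proof of Proposition 2

Write $\hat\Sigma=\Sigma^{1/2}(I+Y)\Sigma^{1/2}$. For symmetric $C$, the variable $\sqrt N\langle C,Y\rangle$ converges in law to $\mathcal N(0,2\|C\|^2)$. Let $\mathsf H$ be the self-adjoint operator of the form $\mathcal H_\Sigma$.

The deficit $\mathcal L_M$ is smooth in $(\theta,Y)$. By (2), it equals $\frac14\mathcal H_\Sigma(\theta A-Y)$ up to third-order terms. At $Y=0$, Appendix A shows that $\theta=0$ is the unique minimizer and is nondegenerate. The implicit function theorem gives
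$$\hat\theta=\frac{\langle\mathsf HA,Y\rangle}{\langle\mathsf HA,A\rangle}+O(\|Y\|^2).$$
The LML estimator has the same expansion with $\mathsf H$ replaced by the identity. The ratio of asymptotic variances is therefore
$$\frac{\|\mathsf HA\|^2\|A\|^2}{\langle\mathsf HA,A\rangle^2}.$$
By the Kantorovich inequality, as in Watson's (1955) bound for least squares, this is at most $(\chi+1)^2/(4\chi)$. Equality holds at $A=\sqrt{\lambda_+}A_-+\sqrt{\lambda_-}A_+$. In particular, $\chi/4\le V\le\chi$. ∎

### C.2 Upper bound in Proposition 3

Rescale so that $\Sigma=I+WW^\top$, which keeps $\Sigma$ in $\mathcal G_\kappa$. Let $\|A\|=1$ and $\gamma=K+1$, and use the notation of Appendix A.

**Anchors.** Every set $T$ contains a set $J$ of at most $K$ *anchors* such that $v_{j|J}\le\gamma$ for all $j\in T\setminus J$. To see this, choose a basis of maximal volume among the rows of $W$ indexed by $T$, as for barycentric spanners (Awerbuch and Kleinberg, 2004). By Cramer's rule, row $j$ is a combination of this basis with coefficients $|c_i|\le1$. Then $x_j-\sum_{i\in J}c_ix_i$ contains only noise and has variance at most $\gamma$.

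Further conditioning reduces variances. Bounding the anchors separately and applying (7) to the other tokens gives $\sum_{j\in T}u_{j|T}u_{j|T}^\top\preceq(2K+1)\Pi_T$. By (8),
$$\mathcal H\le\frac{4K+2}t\,\mathbb Ef(R^+)\le\frac{4K+2}t.\tag{15}$$

To bound $\mathcal H$ from below, take anchors $J$ for the full token set, enlarged to size $K$. Since $k\ge\gamma$, we have $k-K\ge k/\gamma$, and so
$$\pi:=\Pr(J\subseteq R)\ge(t/\gamma)^K.$$
Let $\mathbb E_J$ denote expectation given $J\subseteq R$. By (8), $\varepsilon_J^2:=\mathbb E_J|\Pi^+Au|^2\le\mathcal H/(D\pi)$.

**Information in a typical context.** By (5), $\Pi_T=\sum_{i\in T}v_{i|T}^{-1/2}u_{i|T}s_i^\top$. Since $[As_j]\le\sqrt{\kappa/D}$,
$$\mathbb Ef(R)\le\mathbb Ef(R^+)=(k+1)\,\mathbb E\big\{v^{-1/2}s_j^\top A\Pi^+Au\big\}\le2t\sqrt{\kappa\mathcal H}.\tag{16}$$

**Revealing the anchors.** Let $J'\subsetneq J$ and $i\in J\setminus J'$. Start from a uniform $k$-set $R\supseteq J'$. If $i\notin R$, exchange it for a uniform element of $R\setminus J'$. The result is a uniform $k$-set containing $J'+i$, and it lies inside $R\cup\{i\}$. By monotonicity of $f$,
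$$\mathbb E_{J'+i}f(R)-\mathbb E_{J'}f(R)\le\pi^{-1}\,\mathbb E\big\{f(R\cup\{i\})-f(R)\big\}.$$
The expectations on the right are nonnegative and sum to $r\mathcal H$ over all tokens $i$. Adding the anchors one at a time gives
$$\mathbb E_Jf(R)\le\mathbb Ef(R)+\mathcal H/\pi.\tag{17}$$

**Information left once the anchors are visible.** For $T\supseteq J$, inequalities (6) and (7) imply
$$\Pi_T^\perp\preceq\gamma\sum_{l\notin T}u_{l|T}u_{l|T}^\top,\qquad\sum_{l\in T\setminus J}u_{l|T}u_{l|T}^\top\preceq\gamma\,\Pi_T.\tag{18}$$
Under $\mathbb E_J$, draw $i$ uniformly from $R\setminus J$. Put $R^-=R-i$, $u'=u_{i|R^-}$ and $\bar u=u_{i|R^-+j}$. Given $R^-$, the pair $(i,j)$ is uniform among ordered pairs of distinct tokens outside $R^-$. Applying (18) gives
$$\mathbb E_J\|A\Pi^\perp\|^2\le\mathbb E_J\|A\Pi_{R^-}^\perp\|^2\le\gamma D\,\mathbb E_J|Au'|^2,$$
$$\mathbb E_J|\Pi^\perp Au'|^2\le\gamma M\,\mathbb E_J(u^\top Au')^2\le\frac{\gamma^2M}{k-K}\,\varepsilon_J^2\le\frac{\gamma^3}t\,\varepsilon_J^2.$$

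It remains to bound $\Pi Au'$. The conditional covariance of $(x_i,x_j)$ given $x_{R^-}$ dominates $I$ and has diagonal entries at most $\gamma$. Its correlation $\rho$ therefore satisfies $1-|\rho|\ge1/\gamma$. The unit vectors $u$ and $\bar u$ have inner product $-\rho$ and span a plane containing $u'$. Hence $u'u'^\top\preceq\gamma(uu^\top+\bar u\bar u^\top)$. By the symmetry between $i$ and $j$,
$$\mathbb E_J|\Pi Au'|^2\le\mathbb E_J|\Pi^+Au'|^2\le2\gamma\,\varepsilon_J^2.$$
The last three displays give $\mathbb E_J\|A\Pi^\perp\|^2\le3\gamma^4\mathcal H/(t\pi)$.

Finally, $1\le f(R)+2\|A\Pi^\perp\|^2$. Taking $\mathbb E_J$ and using (16) and (17),
$$1\le2t\sqrt{\kappa\mathcal H}+\frac{7\gamma^4\mathcal H}{t\pi}.$$
Thus $1/\mathcal H\lesssim_K\kappa t^2+t^{-K-1}$. With (15), we obtain $V\le\chi\lesssim_K\kappa t+t^{-K-2}$. ∎

### C.3 Lower bound in Proposition 3

All blocks below have noise variance one, so padding with the identity adds no factors. A single noise token with $\Delta=1$ has weight one. By Proposition 2, it suffices to find large ratios of weights.

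**The term $\kappa t$.** Block I with $\beta=\kappa$ uses one factor and has limiting weight at most $2/(\kappa t^2)$. For $t\ge1/2$, pair it with a noise token. For $1/\kappa\le t\le1/2$, pair it with Block II, which uses a second factor. In both cases $V_K\gtrsim\kappa t$. For $t<1/\kappa$, this bound is trivial.

**The term $\min\{\kappa,t^{-K-2}\}$.** The bound is trivial for $t>1/2$. For $t\le8/\kappa$, two noise tokens with $\Delta=e_1e_2^\top+e_2e_1^\top$ have weight $2t$, so $V_K\gtrsim\kappa$.

Now let $8/\kappa<t\le1/2$ and $n=\lceil1/t\rceil\le\kappa/4$. Build $W$ from three groups of rows:

- $K+1$ *core* tokens with loadings $\sqrt{\kappa/2}\,U$, where the $K$ columns of $U$ are an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{K+1}$;
- $n$ *weak* tokens, each with loading $e_1^\top$;
- one token $o$ with loading zero.

Then $W^\top W=\frac\kappa2I+ne_1e_1^\top$, so $\Sigma=I+WW^\top\in\mathcal G_\kappa$. We compare two perturbations of this covariance.

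First take $\Delta=ww^\top$ with $w=We_1$. Then $F(1)\le1$, and $f(\{j\})=1/4$ for every weak token $j$. Keeping only these increments from the empty set, the weight is at least $nr^{n+K+1}/4\gtrsim_K1/t$.

Next let $y$ equal $1/\sqrt{K+1}$ on the core and zero elsewhere, and take $\Delta=ye_o^\top+e_oy^\top$. Since $\Sigma y=y$, we have $F(1)=2$. Moreover,
$$f(T)=2\cdot\mathbf 1\{o\in T\}\;y^\top G_Ty,\qquad y^\top G_Ty=\min_z\big\{|z|^2+|y_T-W_Tz|^2\big\}\le1.$$
If a core token $i$ is missing from $T$, choose $z$ so that $Wz$ equals $y-\sqrt{K+1}\,e_i$ on the core. This vector is orthogonal to $\mathbf 1$ and has squared norm $K$, so $|z|^2=2K/\kappa$. Therefore
$$y^\top G_Ty\le\frac{2K}\kappa\big(1+\#\{\text{weak tokens in }T\}\big).$$
The whole core lies in $T$ with probability $t^{K+1}$, and $nt\le2$. Hence $F(t)\le2t\,(t^{K+1}+6K/\kappa)$.

In the padding limit, (15) gives $F'(t)\le(4K+2)F(t)/t$. The second weight is thus $\lesssim_Kt^{K+1}+1/\kappa$, and the ratio of the two weights is $\gtrsim_K\min\{\kappa,t^{-K-2}\}$. This completes the proof of Proposition 3. ∎
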